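# One Score for Every Budget: Near-Optimal Margins for Label-Poisoning Backdoors

Claude

*Autonomous unpublished manuscript*

## Abstract

Clean-sample backdoor attacks change training labels and leave all features untouched. The DLP attack chooses the labels by sorting the samples according to a score and relabeling the top $m$, for any budget $m$. The sets that one score selects at different budgets are therefore nested. We ask what this nesting costs, measured by the margin with which a linear classifier can fit the poisoned labels. With $N$ separated candidate samples, an attacker who optimizes each budget separately can guarantee a margin of order $1/N$ at every budget, and no more up to logarithms. For a single ranking, earlier tools guarantee only order $1/N^2$. We prove that a single ranking achieves $N^{-1-o(1)}$ at all budgets simultaneously, in every dimension. We also prove that the exponent 2 is exact for linear scores and for ReLU scores with a bounded number of hidden units, even though the classifier is retrained at each budget.

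## 1 Introduction

A backdoored classifier has two jobs: to output a target label on inputs chosen by an attacker, and to remain correct elsewhere. In a clean-sample attack, the chosen inputs are natural samples, and only their labels are altered (Bagdasaryan et al., 2020).

The Data-Driven Label-Poisoning attack [DLP] selects these samples with a learned score, implemented as a two-layer network. Its stated advantage over semantic attacks is that the sorted scores can be cut at any quantile, so that any number of samples can be backdoored.

Reusing a score in this way imposes a constraint. A sample selected at budget $m$ stays selected at every larger budget, whereas the best sets of different sizes may lie in unrelated directions. This raises our question:

> *Can one score supply a well-separated backdoor at every budget, and how complicated must that score be?*

Table 1: Worst-case margin over all budgets, for $N$ separated candidates and any fixed $\varepsilon>0$. Constant factors are omitted.

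| Selection rule | Always achievable | Upper bound on some data set |
|---|:---:|:---:|
| A new set for each budget | $N^{-1}$ | $N^{-1}\log^2N$ |
| One affine or bounded-size ReLU score | $N^{-2}$ | $N^{-2+\varepsilon}$ (Theorem 3) |
| One unrestricted score | $N^{-1-\varepsilon}$ (Theorem 2) | $N^{-1}\log^2N$ |

We make three contributions, summarized in Table 1. First, we determine the worst-case margin at each individual budget up to logarithms. Second, and mainly, we show that one score attains the same exponent over all budgets as separate optimization does, with no dependence on the dimension. Third, we show that scores of bounded size can lose a factor of almost $N$.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 describes the construction and states its guarantees. Section 5 gives the hard instances, and Section 6 concludes. All proofs are in the appendix.

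## 2 Related Work

**Label-only backdoor attacks** Bagdasaryan et al. (2020) relabel a semantic category, and [DLP] replaces the category by a score. Jha et al. (2023) use label changes to implant a prescribed trigger. Manoj & Blum (2021) relate patch backdoors to excess model capacity. These works do not give margin guarantees that hold across budgets.

**Selection by scores** Hu et al. (2024) and Muhamed et al. (2026) show that ranking samples by their individual effects can miss the best set of a given size. We allow an arbitrary ranking and require it to serve all sizes. Our impossibility result concerns the expressiveness of the score, however it is trained.

**Ordering separated points** Orderings whose prefixes can be cut off by hyperplanes are studied combinatorially as sweeps and pseudo-sweeps (Padrol & Philippe, 2021). The closest quantitative result is the projection lemma of Park et al. (2021), also used by Vardi et al. (2022). It projects $N$ points with separation $\delta$ in $\mathbb R^d$ onto a line with gaps of order $\delta/(N^2\sqrt d)$. The plank theorem of Bang (1951) removes the factor $\sqrt d$. We know of no earlier guarantee for all prefixes with an exponent below 2.

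**Borrowed techniques** Theorem 1 adapts Bang's exchange argument. Choosing a direction that keeps separated objects from crowding a hyperplane goes back to Alon et al. (1989); see also Hoffmann et al. (2014). Karnin et al. (2012) use Gaussian directions adapted to the spectrum of the data to obtain a large margin on most points. The use of additive structure to create many collinear triples is classical (see Green & Tao, 2013).

## 3 One Score for Every Budget

Consider training data $(x_i,y_i)_{i=1}^n$ with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. Norms are Euclidean unless marked otherwise. The target label is $+1$ and occurs at least once. The *candidates* are the samples with label $-1$. They are indexed by $[N]=\{1,\dots,N\}$, where $N\ge2$.

### 3.1 Threat Model

**Attacker's capabilities** The attacker chooses $S\subseteq[N]$ and changes the labels in $S$ to $+1$. We write $y^S$ for the resulting labels. A linear classifier is then trained on the relabeled data, and it may be different for each $S$.

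### 3.2 Proposed Criterion

The margin of the backdoor $S$ is

$$\operatorname{mar}(S)=\sup_{\|w\|\le1,\ b\in\mathbb R}\ \min_{1\le i\le n}y_i^S\big(\langle w,x_i\rangle+b\big).$$

It is positive exactly when the normal task and the backdoor task can both be solved without training error. Its inverse is the least weight norm that gives zero hinge loss. The best value at budget $m$ is $\Gamma_m^*=\max_{|S|=m}\operatorname{mar}(S)$.

A *score* is a function $g:\mathbb R^d\to\mathbb R$ taking distinct values on the candidates. Let $S_m(g)$ consist of the $m$ candidates with the highest scores, and put

$$\Gamma(g)=\min_{1\le m<N}\operatorname{mar}(S_m(g)).$$

We say that $g$ has *complexity at most $q$* if there are $q$ affine functions such that, on each set where their signs are constant, $g$ is a strictly increasing function of an affine function.

A ReLU network of any depth with $h$ hidden units and a linear or sigmoid output has complexity at most $h2^h$. Indeed, list the affine pre-activation of each unit under each activation pattern. Their signs determine the pattern layer by layer.

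**Remark 1.** The objective in [DLP] is a weighted sum of two losses, and it retains the clean loss on the selected samples. We study that paper's threat model and selection rule, with exact fitting as the criterion. Our results concern training margins rather than that objective or test accuracy.

## 4 Continuous Construction and Theoretical Results

### 4.1 Continuous Construction

We move a hyperplane through the candidates and rank them by the times at which it crosses them. A parallel sweep can meet two candidates at almost the same moment, leaving little room for a cut between them. We repair this in three steps.

First, we perturb the clean classifier in a random direction adapted to the spectrum of the data. Each candidate also receives a *correction vector* that changes the classifier's value at that candidate. In a time window of length about $1/N$, only boundedly many corrections significantly affect any given sample. This holds even when the window contains polynomially many candidates.

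Second, we tilt the moving hyperplane slightly over time, so that a candidate is never crossed close in time to one whose correction significantly affects it.

Third, for each budget we stop the hyperplane and apply the corrections of the candidates nearest to it. By the second step these corrections barely interact, so they open a margin.

### 4.2 Theoretical Results

We use two assumptions, with $\rho,\delta\in(0,1]$.

**Assumption 1.** Some $f^*(x)=\langle w^*,x\rangle+b^*$ with $\|w^*\|\le1$ satisfies $y_if^*(x_i)\ge\rho$ for all $i\le n$.

**Assumption 2.** Distinct candidates satisfy $\|x_i-x_j\|\ge\delta$.

Some separation is necessary, because a ranking splits every pair of candidates at some budget. We begin with two benchmarks. The second is essentially the known projection bound, adapted to the clean labels.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

- (a) For $1\le m<N$, we have $\Gamma_m^*\ge \rho\delta^2/(8\min\{m,N-m\})$.
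- (b) Some affine score $g$ satisfies $\Gamma(g)\ge\rho\delta^2/(4N^2)$.

Our main result closes the gap between these two exponents.

**Theorem 2.** For all $\varepsilon>0$ and $\delta\in(0,1]$ there is $c(\varepsilon,\delta)>0$ such that every data set satisfying Assumptions 1 and 2, in any dimension, has a score $g$ with

$$\Gamma(g)\ \ge\ c(\varepsilon,\delta)\,\rho\,N^{-1-\varepsilon}.$$

Any ranking can be realized by a two-layer ReLU network with $N$ hidden units, by projecting onto a generic line and interpolating. So the score in Theorem 2 can be a two-layer network, provided its width may grow with $N$. Since the dimension plays no role, the theorem also applies in kernel feature spaces.

## 5 Synthetic Hard Instances

### 5.1 Gaussian Data

The following example shows that Theorem 1(a) is tight up to logarithms. Taking $m=\lfloor N/2\rfloor$ shows that the exponent in Theorem 2 is optimal.

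**Proposition 1.** There is an absolute constant $C$ such that, for all large $N$, some data set with $\rho=1/2$ and $\delta=1/4$ satisfies

$$\Gamma_m^*\le \frac{C\log^2N}{\min\{m,N-m\}}\qquad\text{for all }1\le m<N.$$

### 5.2 Data That Defeat Small Scores

A near-tie between two scores does not by itself force a small margin, since retraining can tilt the classifier. We need an obstruction that survives retraining.

Suppose that a candidate $c$ lies very close to the segment between candidates $a$ and $b$, but is ranked above both or below both. Some budget then separates $c$ from $a$ and $b$, and every linear classifier has a tiny margin at that budget. We construct data on which every small score produces such a triple.

**Theorem 3.** For every $\varepsilon\in(0,1]$ and integer $q\ge1$ there is $\delta>0$ with the following property. For infinitely many $N$, there is a data set in dimension $O(\log N)$, satisfying Assumptions 1 and 2 with $\rho=1/2$, on which every score $g$ of complexity at most $q$ has

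$$\Gamma(g)\le N^{-2+\varepsilon}.$$

On these data sets, the score of Theorem 2 beats every score of complexity at most $q$ by a factor $\Omega(N^{1-2\varepsilon})$.

## 6 Conclusion

Using one score for all budgets costs nothing in the worst-case exponent of the margin. Restricting that score to bounded size doubles the exponent.

These statements are asymptotic, and our constant $c(\varepsilon,\delta)$ is very small. Theorem 3 guarantees one bad budget, not a large fraction of bad budgets. We leave two questions open: whether the dependence on $\delta$ in Theorem 2 can be made polynomial, and whether one score can achieve $m^{-1-\varepsilon}$ at every budget $m$, including $m\ll N$.

## References

- [DLP] *DLP: Data-Driven Label-Poisoning Backdoor Attack.* Manuscript.
- N. Alon, M. Katchalski, W. Pulleyblank. Cutting disjoint disks by straight lines. *Discrete Comput. Geom.*, 1989.
- E. Bagdasaryan, A. Veit, Y. Hua, D. Estrin, V. Shmatikov. How to backdoor federated learning. *AISTATS*, 2020.
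- T. Bang. A solution of the "plank problem". *Proc. AMS*, 1951.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: PS*, 2005.
- B. Green, T. Tao. On sets defining few ordinary lines. *Discrete Comput. Geom.*, 2013.
- M. Hoffmann, V. Kusters, T. Miltzow. Halving balls in deterministic linear time. arXiv:1405.1894, 2014.
- Y. Hu, P. Hu, H. Zhao, J. Ma. Most influential subset selection: challenges, promises, and beyond. *NeurIPS*, 2024.
- R. Jha, J. Hayase, S. Oh. Label poisoning is all you need. *NeurIPS*, 2023.
- Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358; *COLT*, 2012.
- N. Manoj, A. Blum. Excess capacity and backdoor poisoning. *NeurIPS*, 2021.
- A. Muhamed, M. Diab, V. Smith, A. Ilyas, M. Jagielski. Pick your poison: learning to select poison sets for stronger LLM backdoor attacks. arXiv:2609.15029, 2026.
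- A. Padrol, E. Philippe. Sweeps, polytopes, oriented matroids, and allowable graphs of permutations. arXiv:2102.06134, 2021.
- S. Park, J. Lee, C. Yun, J. Shin. Provable memorization via deep neural networks using sub-linear parameters. *COLT*, 2021.
- G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

# Appendix

## A Proof

### A.1 Proof of Theorem 1

Put $o_i=-f^*(x_i)/\rho$ for $i\in[N]$. The following lemma lets us ignore the samples that already carry the target label.

**Lemma 1.** Let $\emptyset\ne S\subsetneq[N]$, $\|v\|\le1$ and $t\in\mathbb R$. If $y_i^S(t-o_i+\langle v,x_i\rangle)\ge\gamma$ for all $i\in[N]$, then $\operatorname{mar}(S)\ge\rho\gamma/2$.

*Proof.* Let $f=f^*+\rho(t+\langle v,\cdot\rangle)$. Its weight norm is at most 2, and $y_i^Sf(x_i)\ge\rho\gamma$ for every candidate. If $y_j=+1$ and $i\in S$, then

$$f(x_j)-f(x_i)\ge2\rho-\rho\|x_j-x_i\|\ge0.$$

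Hence $f(x_j)\ge\rho\gamma$ as well, and $f/2$ proves the claim. $\square$

Let $a_1\ge\dots\ge a_N$ satisfy $\sum_k|a_k|\le1$. Choose a permutation $\pi$ maximizing

$$\frac12\Big\|\sum_ka_kx_{\pi(k)}\Big\|^2-\sum_ka_ko_{\pi(k)}.$$

Put $v=\sum_ka_kx_{\pi(k)}$, so that $\|v\|\le1$, and let $s_i=\langle v,x_i\rangle-o_i$. Take $k<l$ with $\Delta=a_k-a_l>0$. Exchanging $i=\pi(k)$ and $j=\pi(l)$ changes the objective by

$$-\Delta(s_i-s_j)+\tfrac12\Delta^2\|x_i-x_j\|^2,$$

which cannot be positive. Therefore $s_i-s_j\ge\Delta\delta^2/2$. Placing a threshold in the middle of the gap and applying Lemma 1 gives

$$\operatorname{mar}(\{\pi(1),\dots,\pi(m)\})\ge\rho\delta^2(a_m-a_{m+1})/8.$$

For (a), take the first $m$ weights equal to $1/m$ and the rest zero, or the last $N-m$ weights equal to $-1/(N-m)$ and the rest zero. For (b), take $a_k=2(N-k)/N^2$ and $g=f^*/\rho+\langle v,\cdot\rangle$. $\square$

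### A.2 Proof of Theorem 2

Fix an integer $k\ge\max\{4,5/\varepsilon\}$. In A.2–A.4, constants depend only on $k$ and $\delta$. We assume that $N$ exceeds a sufficiently large constant, since Theorem 1(b) covers smaller $N$.

Let $z_i=(x_i,1)/2$, $H=\operatorname{span}\{z_1,\dots,z_N\}$ and $\sigma=\delta/3$. Then $1/2\le\|z_i\|\le1$. For $i\ne j$ and any real $c$,

$$\delta\le\|x_j-cx_i\|+|1-c|\le2\sqrt2\,\|z_j-cz_i\|,$$

and so

$$\|z_j-cz_i\|\ge\sigma.\tag{1}$$

Set

$$\nu=N^{-1/k},\qquad\kappa=\nu^2,\qquad\eta=\nu^4/N,\qquad L=\lceil2\log_2N\rceil.$$

We use two lemmas, proved in A.3 and A.4.

**Lemma 2.** There are a constant integer $B$ and vectors $v_0,h_1,\dots,h_N\in H$ with $\|v_0\|\le1$, $\|h_i\|\le B$ and $\langle h_i,z_i\rangle=1$ such that the following holds. Put

$$\tau_i=o_i-\langle v_0,z_i\rangle,\qquad W(t)=\{i:|\tau_i-t|\le\eta\}.$$

For every $t\in\mathbb R$ and $j\in[N]$:

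- (a) at most $B$ indices $i\in W(t)$ satisfy $|\langle h_i,z_j\rangle|>\kappa$;
- (b) the sum of $|\langle h_i,z_j\rangle|$ over the remaining $i\in W(t)$ is at most $B\nu$.

In particular,

$$\sum_{i\in W(t)}|\langle h_i,z_j\rangle|\le\Lambda:=2B^2.\tag{2}$$

**Lemma 3.** There are a constant $C$ and a path $(u_t)_{t\in\mathbb R}$ in $H$, with $\|u_t\|\le1/2$, such that the functions $F_j(t)=t-\tau_j+\langle u_t,z_j\rangle$ satisfy:

- (a) every difference quotient of $F_j$ lies in $[1/2,3/2]$;
- (b) the unique zero $T_j$ of $F_j$ satisfies $|T_j-\tau_j|\le\eta/8$;
- (c) if $i\neq j$ and $|\langle h_j,z_i\rangle|>\kappa$, then $|T_i-T_j|\ge\theta:=\eta L^{-C}$.

Rank the candidates by increasing $T_i$, breaking ties in a fixed way. Fix $1\le m<N$. Let $S$ consist of the first $m$ candidates, and let $t$ be the value $T_i$ of the $m$-th. By Lemma 3(a),

$$y_j^SF_j(t)\ge|t-T_j|/2\qquad\text{for all }j\in[N].\tag{3}$$

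Let $K=\{i:|T_i-t|<\theta/2\}$, which is contained in $W(t)$ by Lemma 3(b). Define

$$\gamma=\frac{\theta}{12\Lambda},\qquad v=v_0+u_t+2\gamma\sum_{i\in K}y_i^Sh_i.$$

Then $\|v\|\le3/2+2\gamma NB\le2$, and

$$t-o_j+\langle v,z_j\rangle=F_j(t)+2\gamma\sum_{i\in K}y_i^S\langle h_i,z_j\rangle.\tag{4}$$

We claim that $y_j^S$ times (4) is at least $\gamma$ for every $j$.

If $j\notin K$, then (2) and (3) bound it below by $\theta/4-2\gamma\Lambda=\gamma\Lambda\ge\gamma$.

If $j\in K$, every other $i\in K$ has $|T_i-T_j|<\theta$. Hence $|\langle h_i,z_j\rangle|\le\kappa$ by Lemma 3(c). Lemma 2(b) and (3) now give the lower bound $2\gamma(1-B\nu)\ge\gamma$.

The map $x\mapsto\langle v,(x,1)/2\rangle$ is affine with weight norm at most 1. Lemma 1 therefore gives

$$\operatorname{mar}(S)\ge\frac{\rho\,N^{-1-4/k}}{24\Lambda L^{C}}\ge\rho N^{-1-5/k}.$$

The ranking does not depend on $m$, so the theorem follows. $\square$

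### A.3 Proof of Lemma 2

**Types and corrections.** Let $\Sigma=N^{-1}\sum_iz_iz_i^\top$, an operator on $H$ of trace at most 1. For $0\le\ell<k$, let $P_\ell$ project onto its eigenspaces with eigenvalue greater than $\nu^\ell$. Let $P_k$ be the identity on $H$, and put $Q_\ell=I-P_\ell$. Then $P_0=0$, and $\operatorname{rank}P_\ell\le\nu^{-\ell}$ for all $\ell\le k$.

The *type* of $i$ is the least $\ell$ with $\|Q_\ell z_i\|\le\sigma/4$. It lies in $\{1,\dots,k\}$. For $i$ of type $\ell$, set

$$h_i=\frac{Q_{\ell-1}z_i}{\|Q_{\ell-1}z_i\|^2}.$$

Thus $\langle h_i,z_i\rangle=1$ and $\|h_i\|\le4/\sigma$.

Let $v_0$ be a centered Gaussian vector with covariance $\frac1{4k}\sum_{\ell=1}^k\nu^\ell P_\ell$. Then $\mathbb E\|v_0\|^2\le1/4$, so $\Pr(\|v_0\|>1)\le1/4$.

Fix a type $\ell$, an index $j\in[N]$, and an interval $I$ of length $4\eta$. Until the final step, all indices other than $j$ have type $\ell$. Put $b_i=|\langle h_i,z_j\rangle|$. The eigenvalues of $\Sigma$ on the range of $Q_{\ell-1}$ are at most $\nu^{\ell-1}$, so Cauchy–Schwarz gives

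$$\sum_ib_i\le\frac{16}{\sigma^2}\sum_i|\langle z_i,Q_{\ell-1}z_j\rangle|\le\frac{16}{\sigma^2}N\nu^{(\ell-1)/2}.\tag{5}$$

**Conditional probabilities.** Let $s=5k$ and $B_0=\lceil(9/\sigma)^s\rceil$. Given a sequence $i_1,\dots,i_r$ with $0\le r<s$, call $i$ *tied* to it if $P_\ell z_i$ is within $\sigma/8$ of the span of $P_\ell z_{i_1},\dots,P_\ell z_{i_r}$.

By (1), the vectors $P_\ell z_i$ are $\sigma/2$-separated. The projections of the tied vectors onto that span are therefore $\sigma/4$-separated points in a unit ball of dimension at most $r$. Comparing volumes shows that at most $B_0$ indices are tied.

If $i$ is not tied, then conditionally on $\tau_{i_1},\dots,\tau_{i_r}$, the variable $\tau_i$ is Gaussian with variance at least $\frac{\nu^\ell}{4k}(\sigma/8)^2$. Its conditional probability of lying in $I$ is at most $p:=C'\eta\nu^{-\ell/2}$, for a constant $C'$. By (5),

$$p\sum_ib_i=O(\nu^{7/2})\le\nu^3.\tag{6}$$

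**Large coefficients.** Suppose that more than $B_0$ indices satisfy both $b_i>\kappa$ and $\tau_i\in I$. We can then choose $s$ of them greedily, none tied to its predecessors. There are at most $(\sum_ib_i/\kappa)^s$ such sequences, and each has all its times in $I$ with probability at most $p^s$. By (6), this event has probability at most $\nu^s=N^{-5}$.

**Small coefficients.** Let $Y=\sum_{i:\,b_i\le\kappa}b_i\mathbf 1\{\tau_i\in I\}$. For $0\le r<s$, expand $\mathbb EY^{r+1}$ and sum over the last index. The tied indices contribute a factor of at most $B_0\kappa$, and the others contribute at most $p\sum_ib_i$. Hence

$$\mathbb EY^{r+1}\le2B_0\nu^2\,\mathbb EY^r.$$

Markov's inequality applied to $Y^s$ gives $\Pr(Y>2B_0\nu)\le\nu^s=N^{-5}$.

**Union bound.** Every interval $[t-\eta,t+\eta]$ lies in some $[2a\eta,(2a+4)\eta]$ with $a\in\mathbb Z$. When $\|v_0\|\le1$, only the intervals of this form that meet $\bigcup_i[o_i-1,o_i+1]$ can contain a time $\tau_i$. There are $O(N/\eta)=O(N^3)$ of these.

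Summing over these intervals, over $j$ and over the types, the total failure probability is at most $1/4+O(1/N)<1$. Adding the bounds for the $k$ types proves the lemma with $B=2kB_0$. $\square$

### A.4 Proof of Lemma 3

**Coloring.** Write $j\to i$ if $j\ne i$, $|\tau_j-\tau_i|\le\eta$ and $|\langle h_j,z_i\rangle|>\kappa$. By Lemma 2(a), in-degrees are at most $B$.

Join two distinct indices if a directed path of length one or two leads from one to the other. Every subgraph of the resulting graph has average degree at most $2(B+B^2)$. The graph therefore has a proper coloring with $R=2(B+B^2)+1$ colors.

Start with $u_t=0$, so that $T_j=\tau_j$. In round $r=1,\dots,R$ we treat color $r$ at the scale $a_r=\eta L^{-7r}$. We add to $u_t$ an update $\Delta_t$ satisfying, for all $t$ and $j$,

$$\|\Delta_t\|\le\frac1{2R},\qquad|\langle\Delta_t,z_j\rangle|\le\frac{a_r}2,\qquad t\mapsto\langle\Delta_t,z_j\rangle\text{ is }\tfrac1{2R}\text{-Lipschitz}.\tag{7}$$

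These bounds maintain $\|u_t\|\le1/2$ and property (a). They also imply that round $r$ moves each zero by at most $a_r$, which maintains (b).

Fix a round and write $a=a_r$. Let $F_j$ and $T_j$ denote the current functions and their zeros.

**Choosing crossing times.** For each $i$ of color $r$, let $G_i$ consist of the $L$ points of the grid $(a/L^2)\mathbb Z$ in $[T_i,T_i+a/L)$. At each $t\in\bigcup_iG_i$, draw an independent standard Gaussian vector $\xi_t\in H$. Set $\xi_t=0$ at the other grid points and interpolate linearly.

There are at most $NL$ draws, and $\dim H\le N$. Gaussian tail bounds show that, with probability $1-o(1)$,

$$|\langle\xi_t,z_j\rangle|\le L\quad\text{and}\quad\|\xi_t\|\le L\sqrt N\qquad\text{for all }t,j.\tag{8}$$

Put $\widetilde F_j(t)=F_j(t)+aL^{-4}\langle\xi_t,z_j\rangle$. Call $t\in G_i$ *good for $i$* if

$$\big|\widetilde F_j(t)-\langle h_i,z_j\rangle\widetilde F_i(t)\big|\ge aL^{-5}\qquad\text{for all }j\to i.\tag{9}$$

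By (1), the expression inside the absolute value is Gaussian with standard deviation at least $aL^{-4}\sigma$. So (9) fails with probability at most $B/(\sigma L)\le1/2$, independently for different $t\in G_i$. The probability that some $i$ has no good time is at most $N2^{-L}\le1/N$.

Fix an outcome in which (8) holds and every $i$ of color $r$ has a good time $t_i$.

**The update.** Let $c_i=-\widetilde F_i(t_i)$. Then $|c_i|\le\frac32a/L+a/L^3\le2a/L$. With $\phi(s)=\max\{0,1-|s|\}$, define

$$\Delta_t=aL^{-4}\xi_t+\sum_{i\text{ of color }r}c_i\,\phi\Big(\frac{t-t_i}{a}\Big)h_i.$$

Call $i$ *active* at $t$ if it has color $r$ and $|t-t_i|\le a$. In that case

$$|\tau_i-t|\le\eta/8+a/L+a\le\eta/4,\tag{10}$$

so $i\in W(t)$. By (2) and (8),

$$|\langle\Delta_t,z_j\rangle|\le\frac a{L^3}+\frac{2\Lambda a}L,\qquad\Big|\frac{d}{dt}\langle\Delta_t,z_j\rangle\Big|\le\frac{2+2\Lambda}L,\qquad\|\Delta_t\|\le aN\le\nu^4.$$

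The derivative bound holds away from the finitely many breakpoints. These estimates give (7) for large $N$. Write $F_j'$ and $T_j'$ for the updated functions and zeros.

**Separation.** Let $i$ have color $r$, and let $j\ne i$ satisfy $|\langle h_j,z_i\rangle|>\kappa$. If $|\tau_i-\tau_j|>\eta/2$, then (b) keeps the final zeros at least $\eta/4$ apart. Assume therefore that $|\tau_i-\tau_j|\le\eta/2$, so that $j\to i$.

Let $i'\ne i$ be active at $t_i$. By (10), $\tau_{i'}$ is within $\eta$ of both $\tau_i$ and $\tau_j$. The coloring excludes $i'=j$, $i'\to i$ and $i'\to j$. Hence

$$|\langle h_{i'},z_i\rangle|\le\kappa\quad\text{and}\quad|\langle h_{i'},z_j\rangle|\le\kappa.$$

By Lemma 2(b), all such $i'$ together contribute at most $(2a/L)B\nu\le aL^{-7}$ to each of $F_i'(t_i)$ and $F_j'(t_i)$. The choice of $c_i$ and (9) now give

$$|F_i'(t_i)|\le aL^{-7},\qquad|F_j'(t_i)|\ge aL^{-5}-aL^{-7}.$$

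By (a),

$$|T_i'-T_j'|\ge\tfrac23(aL^{-5}-aL^{-7})-2aL^{-7}\ge aL^{-6}.$$

Later rounds move each zero by at most $2aL^{-7}$ in total. The final distance is thus at least $a_rL^{-7}\ge\eta L^{-7(R+1)}$. This proves (c) with $C=7(R+1)$. $\square$

### A.5 Proof of Proposition 1

Let $G_1,\dots,G_N$ be independent standard Gaussian vectors in $\mathbb R^D$, where $D=\lceil C_0\log N\rceil$ and $C_0$ is a large constant. With probability at least $3/4$, we have $\|G_i\|\le2\sqrt D$ and $\|G_i-G_j\|\ge\sqrt D$ for all $i\ne j$. Take the candidates $(G_i/(4\sqrt D),-1/2)$ and the target sample $(0,1/2)$. The assumptions then hold with $\rho=1/2$ and $\delta=1/4$.

The sets $A=\{x:\langle w,x\rangle\in I\}$, with $I$ an interval, form a class of VC dimension $O(D)$. Let $\mu$ and $\mu_N$ be the Gaussian and empirical measures. The relative VC inequalities (Boucheron et al., 2005, Section 5.1) imply that, with probability at least $3/4$, every such set satisfies

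$$\mu(A)\le2\mu_N(A)+\beta,\qquad\mu_N(A)\le2\mu(A)+\beta,\qquad\text{where }\beta=O\Big(\frac{D\log N}N\Big).$$

Fix a sample on which both events hold, and put $m'=\min\{m,N-m\}$. If $m'\le2\beta N$, the claim follows from $\Gamma_m^*\le1$.

Otherwise, suppose that $\Gamma^*_m>\gamma>0$. Some open slab of width $\gamma$ contains no $G_i$ and has at least $m'$ of them on each side. Each side then has Gaussian measure at least $m'/(4N)$. The standard normal density at any point is at least half of the smaller tail at that point, so the slab has measure at least $\gamma m'/(8N)$. Since the slab is empty, its measure is at most $\beta$. Thus $\gamma\le8\beta N/m'$. $\square$

### A.6 Proof of Theorem 3

Notation in this subsection is local. Fix an odd prime $P$ with $(\sqrt P/4)^{\varepsilon/4}\ge20q$. Let $J$ be a large integer and put $D=J+2$. Constants may depend on $P$.

**Step 1: a separated set with few midpoints.** We use the Gilbert–Varshamov argument. Let $\mathcal C\subseteq\mathbb F_P^J$ be a linear code that is maximal subject to having Hamming distance at least $J/2$. By maximality, every word is at distance less than $J/2$ from $\mathcal C$. Hence $|\mathcal C|\ge P^J/(2^JP^{J/2})$.

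Some coset of $\mathcal C$ meets the box $\{0,\dots,(P-1)/2\}^J$ in a set $U_0$ of size

$$M\ge2^{-J}|\mathcal C|\ge(\sqrt P/4)^J.$$

The integer sumset $U_0+U_0$ lies in $\{0,\dots,P-1\}^J$ and in a single coset. It therefore has at most $2^JM$ elements. In both $U_0$ and $U_0+U_0$, distinct elements differ in at least $J/2$ coordinates.

Let $U=U_0/(P\sqrt J)$, and define subsets of $\mathbb R^D$ by

$$\mathcal A=U\times\{(1,0)\},\qquad\mathcal B=U\times\{(0,1)\},\qquad\mathcal M=\tfrac12(\mathcal A+\mathcal B).$$

Their union $Z$ has at most $3\cdot2^JM$ points and is $1/(3P)$-separated. Its points satisfy $\|z\|\le\sqrt5/2$ and $\langle p_0,z\rangle=1$, where $p_0=(0,1,1)$.

For $z,z'\in Z$ and real $c$, we have $|1-c|=|\langle p_0,z'-cz\rangle|\le\sqrt2\|z'-cz\|$. It follows that $\|z'-z\|\le3\|z'-cz\|$. Thus, for distinct $z,z'\in Z$,

$$\|z'-cz\|\ge\sigma:=1/(9P).\tag{11}$$

**Step 2: a projective map creates near-ties.** Choose $p$ uniformly from $p_0+[-\frac1{4\sqrt D},\frac1{4\sqrt D}]^D$, and let $\Phi(z)=z/\langle p,z\rangle$. On $Z$ the denominator lies in $[1/2,3/2]$. So $\Phi(Z)$ is $\sigma/2$-separated and lies in the ball of radius 4. Moreover, $\Phi((a+b)/2)$ lies on the segment $[\Phi(a),\Phi(b)]$.

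For $e=(a,b)\in\mathcal A\times\mathcal B$, put

$$n_e=\langle p,b\rangle a-\langle p,a\rangle b=\langle p,a\rangle\langle p,b\rangle\big(\Phi(a)-\Phi(b)\big).$$

Then $\sigma/2\le\|n_e\|\le6$. Let $\xi$ be an independent standard Gaussian vector and let $\alpha=M^{-2}$. Write $E_e$ for the event $|\langle\xi,n_e\rangle|\le\alpha$, and put $Y=\sum_e\mathbf 1_{E_e}$. Since $\Pr(E_e)\ge\alpha/10$, we have $\mathbb EY\ge1/10$. Gaussian conditioning gives

$$\Pr(E_e\cap E_{e'}\mid p)\le\frac{2\alpha}\sigma\min\Big\{1,\frac{\alpha}{\operatorname{dist}(n_{e'},\mathbb Rn_e)}\Big\}.\tag{12}$$

Fix $e$ and let $\Pi=\operatorname{span}(a,b)$. Only $O(1)$ points of $Z$ lie within $\sigma/4$ of $\Pi$, because their projections are $\sigma/2$-separated in a bounded disc. For all but $O(1)$ pairs $e'=(a',b')$, there is therefore a unit vector $\zeta\perp\Pi$, not depending on $p$, with

$$\max\{|\langle\zeta,a'\rangle|,|\langle\zeta,b'\rangle|\}\ge\sigma/4.$$

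For such a pair,

$$\operatorname{dist}(n_{e'},\mathbb Rn_e)\ge|\langle\zeta,n_{e'}\rangle|=|\langle p,y\rangle|,\qquad\text{where }y=\langle\zeta,a'\rangle b'-\langle\zeta,b'\rangle a'.$$

By (11), $\|y\|\ge\sigma^2/4$. Conditioning on all coordinates of $p$ but one shows that $\langle p,y\rangle$ has density at most $2\sqrt D/\|y\|_\infty=O(D)$. The minimum in (12) then has expectation $O(D\alpha\log(1/\alpha))$, which is $O(D^2\alpha)$ because $M\le P^J$.

Summing over $e$ and $e'$ gives $\mathbb EY^2=O(D^2)$. By Cauchy–Schwarz, $\Pr(Y>0)=\Omega(D^{-2})$. Also, $\Pr(\|\xi\|<1)$ is exponentially small in $D$. We can therefore fix $p$ so that the set

$$V=\Big\{w:\|w\|=1,\ \min_{(a,b)\in\mathcal A\times\mathcal B}|\langle w,\Phi(a)-\Phi(b)\rangle|\le4\alpha\Big\}$$

has normalized spherical measure $\Omega(D^{-2})$.

**Step 3: defeating every linear score.** The unit sphere has an $\alpha$-net of size at most $(3/\alpha)^D=e^{O(D^2)}$. Take $D^5$ independent uniformly random rotations $O_j$. A given net point is missed by all the sets $O_jV$ with probability $e^{-\Omega(D^3)}$. Fix rotations for which these sets cover the net. Then every unit vector $w$ has some $j,a,b$ with

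$$|\langle w,O_j\Phi(a)-O_j\Phi(b)\rangle|\le4\alpha+8\alpha=12\alpha.\tag{13}$$

Let $\alpha'=13\sqrt D\,\alpha$, and let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis. For each $j\le D^5$ and $l\le D$, form the block

$$O_j\Phi(\mathcal A\cup\mathcal B)\ \cup\ \big(O_j\Phi(\mathcal M)+\alpha'\mathbf e_l\big).$$

For large $J$, each block is $\sigma/4$-separated and lies in the ball of radius 5.

Given a unit vector $w$, choose $j,a,b$ as in (13), and choose $l$ with $|w_l|\ge D^{-1/2}$. In block $(j,l)$, let $a^*,b^*,c^*$ be the images of $a$, $b$ and $(a+b)/2$. The shift by $\alpha'\mathbf e_l$ changes the value of $\langle w,\cdot\rangle$ by at least $13\alpha$. Consequently,

$$\operatorname{dist}(c^*,[a^*,b^*])\le\alpha',\quad\text{and }\langle w,c^*\rangle\text{ is not between }\langle w,a^*\rangle\text{ and }\langle w,b^*\rangle.\tag{14}$$

Property (14) is preserved by translating and shrinking the block.

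Translate the $D^6$ blocks to centers that are 11-separated in the ball of radius 22. This is possible because a maximal such set of centers has at least $2^D$ points. Shrink the union by a factor of 27. The result is a $\sigma/108$-separated subset $G$ of the unit ball which, for every $w\ne0$, contains a triple satisfying (14).

**Step 4: defeating every score of complexity at most $q$.** Put $r=1/(6q)$. Let $\mathcal N$ be a maximal $3r$-separated subset of the unit ball, so that $|\mathcal N|\le(1+4q)^D$. Define

$$X=\bigcup_{u\in\mathcal N}(u+rG).$$

The candidates are $(x/4,-1/2)$ for $x\in X$, and the target sample is $(0,1/2)$. The assumptions hold with $\rho=1/2$ and $\delta=r\sigma/432$, which does not depend on $J$.

Let $g$ be a score of complexity at most $q$, viewed as a function of $x\in\mathbb R^D$. Those of its $q$ affine functions that are nonconstant in $x$ define at most $q$ hyperplanes. Bang's theorem states that slabs covering a Euclidean unit ball have total width at least 2. Since $10qr<2$, some point of the unit ball is farther than $5r$ from all these hyperplanes. Choose $u\in\mathcal N$ within $3r$ of that point. The ball of radius $r$ about $u$ then meets none of the hyperplanes.

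On $u+rG$, the score thus induces the same order as some linear function $\langle w,\cdot\rangle$. We have $w\neq0$ because the scores are distinct. By (14), some $S_m(g)$ with $1\le m<N$ gives $c^*$ one label and gives $a^*,b^*$ the other. A classifier with margin $\gamma>0$ has values at $c^*$ and at any point of $[a^*,b^*]$ that differ by at least $2\gamma$. Therefore

$$\Gamma(g)\le\alpha'=13\sqrt D\,M^{-2}.$$

Finally, for large $J$,

$$M\le N\le3D^6\,2^J(1+4q)^DM\le(20q)^JM\le M^{1+\varepsilon/4},$$

and $13\sqrt D\le M^{\varepsilon/4}$. Hence $\Gamma(g)\le M^{-2+\varepsilon/4}\le N^{-2+\varepsilon}$. The dimension is $J+3=O(\log N)$, and $N\to\infty$ as $J\to\infty$. $\square$
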